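# Slowly changing log-concave distributions have slowly changing marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Expectation Propagation (EP) and other Gaussian approximations typically assume that the target is log-concave and that its log-density has small higher derivatives. By Prékopa's theorem, the first property survives marginalization. We prove that the second does too, with no dependence on the dimension or on any condition number.

Call a continuous log-concave density $N$-slow if, wherever it is positive, the $j$-th derivative of its logarithm is at most $(j-1)!\,N^{1-j/2}$ in the Hessian norm, for $3\le j\le N$. For $N$ above a universal constant, we show that every marginal of an $N$-slow density is $cN$-slow, with $c$ universal. Every standardized linear statistic then has a Laplace transform with no zeros in a disc of radius $\sqrt{cN}$, and its cumulant of every order $j\ge3$ is at most $(j-1)!\,(cN)^{1-j/2}$ in absolute value. These statements are optimal up to the value of $c$.

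A second theorem treats densities for which only a fixed number of derivatives is controlled. It extends the $O(n^{-2})$ bound on the EP mean to sufficiently slow sites containing arbitrarily many nuisance parameters, under two-sided curvature bounds in the shared parameter.

## Introduction

Expectation Propagation [1] approximates a posterior by matching the moments of simple distributions. Dehaene and Barthelmé [2] explained its accuracy in dimension one. If each of $n$ factors is strongly log-concave and its logarithm has bounded derivatives of orders 3 to 6, the EP mean is within $O(n^{-2})$ of the true mean. Their main tool is an extension of the Brascamp-Lieb inequality, which shows that a log-concave distribution with a slowly changing logarithm has nearly Gaussian moments. They also point out the need for moment bounds that do not require high curvature in the tails.

In applications, a one-dimensional distribution is almost always a marginal of a larger model. It may be the posterior of one coefficient, the leave-one-out distribution that an EP cavity stands for, or a likelihood with latent variables integrated out. Hypotheses can be checked on the joint density, but they are needed for the marginal. Prékopa's theorem [3] transfers log-concavity. For higher derivatives, differentiating under the integral gives sums of large terms that must cancel, and Laplace expansions exhibit this cancellation only when the dimension is small enough.

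In this article, we show that the cancellation takes place in every dimension. We measure derivatives against the local curvature, so that no uniform lower bound on the curvature is needed, and we summarize them by an effective sample size $N$. If the bounds hold everywhere and $N$ exceeds a universal constant, integrating out any number of variables costs only a constant factor in $N$. The conclusion covers derivatives up to an order proportional to $N$, beyond which they need not exist, and cumulants of every order.

Section 1 gives the hypothesis, examples and earlier work. Section 2 gives the results and the first step of the proof. The remaining proofs are in the Supplement.

## 1 Background

### 1.1 Slowly changing potentials

We call $\phi:\mathbb R^d\to(-\infty,+\infty]$ a *potential* if:

- $e^{-\phi}$ is continuous on $\mathbb R^d$;
- the set $\Omega=\{\phi<\infty\}$ is non-empty and convex;
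- $\phi$ is $C^2$ on $\Omega$, with positive definite Hessian $H(x)$.

We write $\|h\|_x^2=h^\top H(x)h$, and $\partial_h$ for the derivative along $h$.

**Definition.** Let $N>0$ and let $k\ge3$ be an integer. A potential is *$(N,k)$-slow* if it is $C^k$ on $\Omega$ and

$$
|\partial_h^j\phi(x)|\le (j-1)!\;N^{1-j/2}\,\|h\|_x^j
\qquad (x\in\Omega,\ h\in\mathbb R^d,\ 3\le j\le k). \tag{1}
$$

For $N\ge3$, it is *$N$-slow* if it is $(N,\lfloor N\rfloor)$-slow.

The Gamma potential $x-N\log x$ satisfies (1) with equality. The case $j=3$ is self-concordance [5]. The condition is affine invariant, and it weakens when $N$ or $k$ decreases. It is preserved by sums, and by adding a convex quadratic.

### 1.2 Examples

*Products of $n$ sites.* Let $\phi=\sum_{i=1}^n\phi_i$ on $\mathbb R^d$, with $\nabla^2\phi_i\succeq\beta I$ and $|\partial_h^j\phi_i|\le K_j|h|^j$ for $3\le j\le k$. For $d=1$ and $k=6$ this is the hypothesis of [2]. Then

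$$|\partial_h^j\phi|\le K_j\beta^{-j/2}n^{1-j/2}\|h\|_x^j .$$

So $\phi$ is $(an,k)$-slow, with $a>0$ depending only on $\beta$ and the $K_j$. If $K_j\le j!A^j$ for all $j$, then $\phi$ is $an$-slow for large $n$, with $a=a(\beta,A)$.

*Gaussian graphical models.* Take any graph, a G-Wishart prior with parameters $\delta>2$ and $D\succ0$, and $n$ centered observations with scatter matrix $S$. The posterior of the precision matrix $K$ has potential

$$-N\log\det K+\tfrac12\operatorname{tr}\big((D+S)K\big),\qquad N=(n+\delta-2)/2,$$

on the positive definite matrices with the zero pattern of the graph. We have $\partial_h^j(-\log\det K)=(-1)^j(j-1)!\operatorname{tr}B^j$ with $B=K^{-1/2}hK^{-1/2}$, and $|\operatorname{tr}B^j|\le(\operatorname{tr}B^2)^{j/2}$. Hence (1) holds for all $j\ge3$, whatever the graph, the data and the number of variables. This potential is not strongly convex.

*Regression.* Let $\phi(x)=\sum_i\ell_i(u_i\cdot x)$, with $\ell_i''\ge\beta$ and $|\ell_i^{(j)}|\le(j-1)!R^{2-j}\ell_i''$. Suppose the design has full rank and maximal leverage $\gamma$. Then $(u_i\cdot h)^2\le\gamma\|h\|_x^2/\beta$, so (1) holds with $N=\beta R^2/\gamma$.

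### 1.3 What is known about marginals

Prékopa [3] and Brascamp and Lieb [4] showed that marginals inherit log-concavity and strong log-concavity. Recent extensions such as [6] also concern second derivatives. Self-concordance is preserved by the Legendre transform [5], an operation based on optimization rather than integration.

For a general log-concave law, the skewness of a linear statistic is at most 2, which is sharp [7]. The central limit theorem of [8] gives approximate normality in most directions only.

For posteriors, error bounds for Gaussian approximations of the full distribution typically need $d^2\ll n$ [9, 10]. Spokoiny [11] approximates low-dimensional marginals by a Gaussian mixture when the effective dimension is $o(n)$. He obtains a single Gaussian when its square is $o(n)$, or under additional orthogonality conditions. Gao and Zhou [12] prove a Bernstein-von Mises theorem for the entries of a $p\times p$ precision matrix when $p^2\ll n$. Sáenz and Sur [13] describe limiting marginals in high-dimensional generalized linear models.

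These works also locate the marginal. We study only its shape, under a global hypothesis. In exchange, we obtain bounds of high order with no condition on the dimension.

### 1.4 Notation

A *marginal* is the image of the distribution under a surjective linear map. After a change of coordinates, $x=(t,y)$ and the marginal has potential

$$\psi(t)=-\log\int e^{-\phi(t,y)}\,dy .$$

We write $f=e^{-\phi}$, and $P$ for the orthogonal projection onto the $y$ coordinates. The letters $c$, $C$ and $N_0$ denote positive constants that may change from line to line. They are universal in the statements of Section 2.

## 2 Results

### 2.1 Marginals inherit the bounds

We encode the derivative bounds in the roots of a polynomial. Put $a_j=\partial_h^j\phi(x)$ and consider the *Jensen polynomial*

$$
J_k(s)=(s+\partial_h)^kf(x)=f(x)\,\frac{d^k}{dz^k}\Big|_{z=0}\exp\Big((s-a_1)z-\sum_{j=2}^k\frac{a_j}{j!}z^j\Big). \tag{2}
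$$

For a Gaussian it is a rescaled Hermite polynomial. Griffin, Ono, Rolen and Zagier [14] used convergence to Hermite polynomials to obtain real roots at each fixed degree. We need a degree proportional to $N$.

**Lemma 1.** *Let $N\ge900k$, $a_2>0$, and $|a_j|\le(j-1)!N^{1-j/2}a_2^{j/2}$ for $3\le j\le k$. Then the polynomial (2) has $k$ simple real roots.*

*Proof.* By shifting and scaling, assume $a_1=0$ and $a_2=1$. Let $c_m(s)$ be the coefficient of $z^m$ in the exponential in (2). Since $c_k'=c_{k-1}$, a multiple root requires $c_k=c_{k-1}=0$. We show that this cannot happen for real $s$.

Differentiating in $z$ gives

$$(m+1)c_{m+1}=sc_m-c_{m-1}-\sum_{j=3}^k\frac{a_j}{(j-1)!}c_{m+1-j},$$

with $c_0=1$ and $c_m=0$ for $m<0$. Put $d_m=k^{m/2}c_m$ and $\sigma=s/\sqrt k$. For $0\le m<k$ we have $(m+1)/k\le1$, so

$$|d_{m+1}|\ge|\sigma d_m-d_{m-1}|-\sum_{i\ge1}30^{-i}|d_{m-1-i}| .$$

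If $|\sigma|\ge3$, induction shows that $|d_m|$ is non-decreasing, so $d_k\ne0$.

If $|\sigma|\le3$, let $D_m=\max(|d_m|,|d_{m-1}|)$. We show by induction that $D_{m+1}\ge D_m/5$. This is clear if $|d_m|\ge D_m/5$. Otherwise $|d_{m-1}|=D_m$, and the induction hypothesis gives $|d_{m-1-i}|\le5^iD_m$. Therefore

$$|d_{m+1}|\ge\Big(1-\tfrac35-\sum_{i\ge1}6^{-i}\Big)D_m=D_m/5 .$$

Hence $D_k>0$, and there is no real multiple root.

Now multiply $a_3,\dots,a_k$ by a parameter running from 0 to 1. At 0 we have the Hermite polynomial, with $k$ simple real roots. Roots can leave the real line only through a real multiple root, which we have excluded. ∎

The rest of the argument has three steps.

1. We reach the marginal by running the heat equation in $y$. A maximum principle shows that the roots never collide.
2. Once the roots are real at every point of a line, the largest roots of $J_1,\dots,J_k$ satisfy a chain of differential inequalities. Together with a third-derivative bound, these confine the roots to an interval of length $O(\sqrt{ka_2})$.
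3. This confinement gives a zero-free disc for the Taylor polynomial of the density, and hence bounds on the derivatives of its logarithm.

The dimension affects the lower bound on the gaps in step 1, but steps 2 and 3 do not use that lower bound. We obtain the following theorem.

**Theorem 1 (Marginals of slow potentials).** *There are universal constants $c>0$ and $N_0$ such that the following holds in every dimension. If $\phi$ is $N$-slow, $N\ge N_0$ and $e^{-\phi}$ is integrable, then the potential $\psi$ of every marginal is $cN$-slow. In particular, wherever $\psi$ is finite,*

$$|\partial_h^j\psi|\le(j-1)!\,(cN)^{1-j/2}\,(\partial_h^2\psi)^{j/2}\qquad\text{for }3\le j\le cN .$$

The Gamma potential shows that the size of the bound is optimal up to $c$. The range of $j$ is also optimal up to $c$. For integer $N$, take two independent Gamma variables of shape $N+1$. Their joint potential satisfies (1) for all $j\ge3$. Their difference has characteristic function $(1+\omega^2)^{-N-1}$, so its density $p$ solves $(1-\partial^2)^{N+1}p=\delta_0$ and is not $C^{2N+2}$.

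Theorem 1 uses many derivatives of $\phi$. If only a fixed number is controlled, as in [2], the Jensen polynomials no longer record the size of $N$. A different argument, based on martingales, covers this case.

**Theorem 2 (A fixed number of derivatives).** *For each $k\ge3$ there are $c_k>0$ and $N_k$, depending only on $k$, with the following property. If $\phi$ is $(N,k+1)$-slow, $N\ge N_k$ and $e^{-\phi}$ is integrable, then the potential of every marginal is $(c_kN,k)$-slow.*

The same example shows that a threshold $N_k$ is necessary for large $k$.

### 2.2 Bounding all the cumulants

The extension of the Brascamp-Lieb inequality in [2] bounds odd moments and gives first-order expansions of even moments, in dimension one. The next theorem controls every cumulant, in every direction and dimension. Its bounds involve the true variance instead of a worst-case curvature.

**Theorem 3 (Zero-free disc and cumulants).** *There are universal constants $c>0$ and $N_0$ such that the following holds. Let $X$ have density proportional to $e^{-\phi}$, where $\phi$ is $N$-slow and $N\ge N_0$. Let $Y=u\cdot X$ with $u\ne0$, and let $v$ be its variance. Then $\mathbb E e^{\theta Y}$ converges absolutely and is non-zero for all complex $\theta$ with $|\theta|\le\sqrt{cN/v}$. The cumulants of $Y$ satisfy*

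$$|\kappa_j(Y)|\le(j-1)!\,(cN)^{1-j/2}\,v^{j/2}\qquad\text{for every }j\ge3 .$$

This is again optimal up to $c$. A Gamma variable of shape $N+1$ has $\kappa_j=(j-1)!(N+1)^{1-j/2}v^{j/2}$, and its Laplace transform diverges at $\theta=\sqrt{(N+1)/v}$.

We can also bound how many numbers are needed to describe a marginal.

**Corollary 4.** *Under the assumptions of Theorem 3, there is an interval $I$ with the following property. For every integer $2\le m\le cN$, there is a polynomial $Q_m$ of degree at most $m$ such that the density proportional to $e^{-Q_m}\mathbf 1_I$ is within*

$$(Cm/N)^{(m-1)/2}$$

*of the law of $Y$ in total variation.*

Degree 2 gives error $O(N^{-1/2})$, degree 3 gives $O(N^{-1})$, and a suitable degree proportional to $N$ gives $e^{-cN}$.

For a G-Wishart posterior, these rates hold with $N$ of order $n$ for every linear functional of the precision matrix. The graph is arbitrary, and the number of variables may far exceed $n$.

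### 2.3 EP with nuisance parameters

Suppose that a scalar parameter $t$ is shared by $n$ blocks of data, and that block $i$ has its own latent vector $y_i\in\mathbb R^{d_i}$:

$$p(t,y_1,\dots,y_n)\propto\prod_{i=1}^n e^{-\phi_i(t,y_i)} .$$

EP approximates each block by a Gaussian function of $t$, matching the mean and variance of $t$ under each hybrid [15]. Let $\mu,v$ be the true mean and variance of $t$, and let $\mu_{EP},v_{EP}$ be those of any fixed point.

**Corollary 5.** *Assume that each $\phi_i$ is finite everywhere and $(N_6,7)$-slow, with $N_6$ as in Theorem 2, and that $e^{-\phi_i}$ is integrable. Assume also that $\phi_i-\beta t^2/2$ is convex for some $\beta>0$, and that $\partial_t^2\phi_i\le L$. Then, as $n\to\infty$,*

$$|\mu-\mu_{EP}|=O(n^{-2}),\qquad |v^{-1}-v_{EP}^{-1}|=O(1),$$

*with constants depending only on $\beta$ and $L$.*

*Proof.* The algorithm is one-dimensional EP for the marginal sites $e^{-\psi_i(t)}$. Prékopa's theorem gives $\psi_i''\ge\beta$. By Hölder's inequality, $Lt^2/2-\psi_i$ is convex, so $\psi_i''\le L$. Theorem 2 then gives $|\psi_i^{(j)}|\le CL^{j/2}$ for $3\le j\le6$.

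Theorem 1 of [2] gives the two stated bounds for any sites with $\psi_i''\ge\beta$ and $|\psi_i^{(j)}|\le K_j$ for $3\le j\le6$. Its constants depend only on $\beta$ and the $K_j$. ∎

Our results have three limitations.

- Condition (1) is global. Logistic regression with a weak prior, for instance, does not satisfy it with a large $N$.
- The constants are not optimized and are too poor for numerical use. Our proof of Theorem 1 gives $c=2^{-69}$.
- The approximations in Corollary 4 are built at the mode of the marginal. We do not claim that the joint mode, or EP run on the joint distribution, finds this point.

## 3 Conclusion

For log-concave distributions, a slowly changing logarithm is inherited by all marginals once the effective sample size exceeds a constant. The loss is a constant factor in that sample size. One-dimensional arguments such as those of [2] can therefore be applied to marginals of arbitrarily large models, after checking hypotheses on the joint density alone.

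We leave two questions open. The first is the best constant in Theorem 1. The second is whether (1) can be assumed only on a set of high probability, which would bring many more likelihoods within reach.

# Supplementary information

Besides standard properties of convex functions and log-concave measures, we use three classical facts.

- **Banach's theorem.** A symmetric multilinear form on a real Euclidean space attains its norm on the diagonal. So (1) also bounds mixed derivatives.
- **Grace-Walsh-Szegő theorem** [16]. Let $\Phi$ be a symmetric polynomial that is affine in each variable, and let $w_1,\dots,w_r$ lie in a closed disc. Then $\Phi(w_1,\dots,w_r)=\Phi(w,\dots,w)$ for some $w$ in that disc.
- **Borel-Carathéodory inequality.** If $g$ is holomorphic on $|z|\le\rho$, with $g(0)=0$ and $\operatorname{Re}g\le A$, then $|g^{(j)}(0)|\le2A\,j!\,\rho^{-j}$ for $j\ge1$.

We write $M=N^{-1/2}$, so that the factor $N^{1-j/2}$ in (1) is $M^{j-2}$.

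## A Reduction to the heat flow

### A.1 Regularization and limits

An integrable log-concave $f$ is bounded by $Ae^{-b|x|}$ for some $A,b>0$. Hence $e^{-\psi}$ is continuous, decays exponentially, and is positive exactly on the projection $\Omega'$ of $\Omega$.

Call a potential *tame* if it is finite and $C^\infty$ on $\mathbb R^d$, strongly convex, and each of its derivatives of order at least 2 is bounded.

**Lemma 2.** *Let $\phi$ be $(N,k)$-slow, with $e^{-\phi}$ integrable. There is a sequence of tame $(2^{-26}N,k)$-slow potentials whose marginal potentials converge to $\psi$ locally uniformly on $\Omega'$.*

*Proof.* We first show that a Legendre transform multiplies $M$ by at most 64.

The gradient of the transform is the inverse of the gradient. Its derivatives up to order $k$ therefore depend only on the Taylor polynomial of degree $k$ at the corresponding point. After an affine normalization, this polynomial is

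$$Q(z)=\tfrac12\textstyle\sum_iz_i^2+\sum_{j=3}^kQ_j(z),\qquad |Q_j(h)|\le M^{j-2}|h|^j/j\quad(h\in\mathbb R^d),$$

with $Q_j$ homogeneous of degree $j$. Extending a $j$-linear form to $\mathbb C^d$ multiplies its norm by at most $2^{j/2}$. So for complex $|z|\le1/(16M)$,

$$\|\nabla^2Q(z)-I\|\le2\sum_{i\ge1}(i+1)(\sqrt2M|z|)^i\le\tfrac12 .$$

By contraction, $\nabla Q(z)=w$ has a holomorphic solution $z(w)$ for $|w|\le1/(32M)$, with $|z(w)|\le2|w|$. For a real unit vector $h$, the number $\partial_h^jQ^*(0)/(j-1)!$ is the coefficient of $s^{j-1}$ in $h\cdot z(sh)$. Cauchy's estimate bounds it by $2(32M)^{j-2}\le(64M)^{j-2}$, as claimed.

Now put $g=\phi+\varepsilon|x|^2/2$. It is strongly convex and tends to infinity at $\partial\Omega$, so $\nabla g$ is a diffeomorphism from $\Omega$ onto $\mathbb R^d$. Its Moreau envelope

$$g_\lambda=(g^*+\lambda|\cdot|^2/2)^*$$

is $C^k$ on $\mathbb R^d$, with Hessian between $(\lambda+1/\varepsilon)^{-1}I$ and $\lambda^{-1}I$. By the first part, it satisfies (1) with $2^{12}M$ in place of $M$.

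Convolve $g_\lambda$ with a smooth symmetric probability kernel supported in a ball of radius $\delta$. The result is tame, and converges uniformly to $g_\lambda$ as $\delta\to0$. The Hessian of $g_\lambda$ is Lipschitz and bounded below, so the local norms change by a factor $1+O(\delta)$. For small $\delta$, (1) therefore holds with $2^{13}M$.

Let $\delta$, then $\lambda$, then $\varepsilon$ tend to 0. Since $g_\lambda\uparrow g$ and $g\downarrow\phi$, the marginals converge pointwise at each stage. The marginal potentials are convex, so the convergence is locally uniform on $\Omega'$. A diagonal sequence proves the lemma. ∎

**Lemma 3.** *Let $k\ge4$. If $\psi$ is a locally uniform limit on $\Omega'$ of everywhere finite $(N,k)$-slow potentials $\psi_m$, then $\psi$ is $(N,k-1)$-slow.*

*Proof.* Let $w$ be the restriction of a slow potential to a line. The bound for $j=3$ says that $(w'')^{-1/2}$ is $M$-Lipschitz. With $r=w''(0)^{1/2}$, this gives

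$$\frac{r^2}{(1+Mr|s|)^2}\le w''(s)\le\frac{r^2}{(1-Mr|s|)^2}, \tag{3}$$

where the upper bound requires $Mr|s|<1$. Integrating the lower bound, with $r^2=\partial_h^2\psi_m(t)$,

$$\psi_m(t+h)+\psi_m(t-h)-2\psi_m(t)\ge2M^{-2}\big(Mr-\log(1+Mr)\big).$$

The Hessians of the $\psi_m$ are thus locally bounded on $\Omega'$, uniformly in $m$. By (1), so are their derivatives up to order $k$. By the Arzelà-Ascoli theorem, $\psi$ is $C^{k-1}$ and satisfies (1) up to order $k-1$.

It remains to see that its Hessian is positive definite. Suppose that $w''$ vanishes at a point, where $w$ is a restriction of $\psi$ to a line. Then $|w'''|\le2M(w'')^{3/2}$ forces $w$ to be affine on its domain. Continuity of $e^{-\psi}$ forces this domain to be the whole line, which contradicts exponential decay. ∎

### A.2 The flow

Let $\phi$ be tame and let $G$ be a standard Gaussian vector. Define

$$f_\tau(x)=\mathbb Ef(x+\sqrt\tau PG),\qquad\phi_\tau=-\log f_\tau .$$

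Then $f_\tau$ is smooth on $[0,\infty)\times\mathbb R^d$ and $\partial_\tau f_\tau=\frac12\Delta_yf_\tau$. As $\tau\to\infty$, the function $(2\pi\tau)^{\dim(y)/2}f_\tau(t,0)$ increases to the marginal of $f$.

Condition (1) passes to restrictions. By Lemmas 2 and 3 and a diagonal sequence, **it is enough to bound the derivatives of $\phi_\tau$ for tame $\phi$, uniformly in $\tau$.**

The $\phi_\tau$ are tame, uniformly on bounded time intervals. Indeed, if $\nabla^2\phi\succeq aI$, Prékopa's theorem gives $\nabla^2\phi_\tau\succeq a(1+a\tau)^{-1}I$.

For the upper bounds, $\partial_h^j\phi_\tau(x)$ is a finite sum of joint cumulants of the variables $\partial_h^i\phi(x+\sqrt\tau PG)$. These are taken under the law of $G$ tilted by $f(x+\sqrt\tau PG)$, which is 1-strongly log-concave. For $i\ge2$ the variables are bounded. For $i=1$ they are Lipschitz in $G$, so they have bounded centered moments. This bounds every cumulant that occurs when $j\ge2$.

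In the rest of Section A and in Section B.1, the word "bounded" and the auxiliary constants may depend on $\phi$, $d$, $k$ and the time interval. None of these bounds enters the final estimates.

Write $a_j=\partial_h^j\phi_\tau(x)$ and $b_j=\nabla_ya_j$, and let

$$\mathcal L=\partial_\tau-\tfrac12\Delta_y+\nabla_y\phi_\tau\cdot\nabla_y .$$

Differentiating $\partial_\tau\phi_\tau=\frac12\Delta_y\phi_\tau-\frac12|\nabla_y\phi_\tau|^2$ gives

$$\mathcal La_j=-\frac12\sum_{i=1}^{j-1}\binom ji\,b_i\cdot b_{j-i}. \tag{4}$$

### A.3 A maximum principle

**Lemma 4.** *Let $\mathcal S$ be compact. Let $u$ be bounded and continuous on $[0,T]\times\mathbb R^d\times\mathcal S$, smooth in $(\tau,x)$, with $u\le0$ at $\tau=0$. Suppose that*

$$\partial_\tau u\le\tfrac12\Delta_yu+C(1+|x|)|\nabla_yu|+Cu$$

*at every point where $u$ is positive and maximal over $\mathcal S$. Then $u\le0$.*

*Proof.* Take $C'>d+4C$ and $\varepsilon>0$. If $u-\varepsilon e^{C'\tau}(1+|x|^2)$ is not always negative, it reaches 0 for the first time at some point. There $u$ is positive and maximal over $\mathcal S$, and

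$$\partial_\tau u\ge C'u,\qquad\Delta_yu\le2du,\qquad(1+|x|)|\nabla_yu|\le3u .$$

This contradicts the hypothesis. Let $\varepsilon\to0$. ∎

Both Theorem 1 and Theorem 2 need a preliminary bound on the third derivative.

**Lemma 5.** *If $\phi$ is tame and $(N,3)$-slow with $N\ge1$, then so is every $\phi_\tau$.*

*Proof.* Let $R=a_3/(2a_2^{3/2})$. It is bounded, odd in $h$, and unchanged by positive scaling of $h$. At a given point, scale $h$ so that $a_2=1$. Then $\nabla_yR=\frac12b_3-\frac32Rb_2$, and (4) with the chain rule gives

$$\mathcal LR=-\tfrac32b_1\cdot b_2+\tfrac32R|b_1|^2+\tfrac38R|b_2|^2+\tfrac32b_2\cdot\nabla_yR .$$

At a maximum over $h$, the equation $P\nabla_hR=0$ reads $b_2=2Rb_1$. Hence

$$\mathcal LR=\tfrac32R(R^2-1)|b_1|^2+\tfrac32b_2\cdot\nabla_yR .$$

Since $M\le1$, the first term is at most $C(R-M)$ wherever $R>M$. Apply Lemma 4 to $u=R-M$, with $\mathcal S$ the unit sphere. ∎

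## B Proof of Theorem 1

We follow the three steps of Section 2.1. In B.1 to B.3, $\phi$ is tame and $(N,k)$-slow, with $k\ge5$ and $N\ge900k$.

### B.1 The roots stay real

**Lemma 6.** *For all $\tau\ge0$, all $x$ and all $h\ne0$, the polynomial $J(s)=(s+\partial_h)^kf_\tau(x)$ has $k$ simple real roots.*

*Proof.* Fix $T$, and take $\tau\le T$ and $|h|=1$. By (2), the roots minus $a_1$ depend only on the vector $\mathbf a=(a_2,\dots,a_k)$, which is bounded. So all distances between roots are at most some $B$.

At $\tau=0$, $\mathbf a$ stays in a compact set on which Lemma 1 applies. The roots are then real, with gaps at least some $\delta>0$.

*An estimate on the gaps.* Suppose that on $[0,T']\subset[0,T]$ the roots $\lambda_1<\dots<\lambda_k$ are real, with gaps bounded away from 0 uniformly in $\tau,x,h$. We claim that on this interval

$$\lambda_{i+1}-\lambda_i\ge\delta e^{-K\tau},\qquad K=kB^2/16. \tag{5}$$

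The roots are smooth in $(\tau,x,h)$. The function $J$ satisfies

$$\partial_\tau J=\tfrac12\Delta_yJ,\qquad\nabla_x\partial_sJ=\nabla_hJ .$$

Put

$$p_i=P\nabla_x\lambda_i,\qquad q_i=P\nabla_h\lambda_i,\qquad\gamma_i=\sum_{l\ne i}\frac1{\lambda_i-\lambda_l}.$$

At $s=\lambda_i$ we have $\partial_s^2J=2\gamma_i\partial_sJ$ and $P\nabla_hJ=-q_i\partial_sJ$. Differentiating $J(\lambda_i)=0$ once in $\tau$ and twice in $y$ therefore gives

$$\partial_\tau\lambda_i=\tfrac12\Delta_y\lambda_i-q_i\cdot p_i+\gamma_i|p_i|^2. \tag{6}$$

Here $p_i$ and $\gamma_i$ are bounded, and $|q_i|\le C(1+|x|)$.

For given $(\tau,x)$, choose $i$ and a unit vector $h$ that minimize $g=\lambda_{i+1}-\lambda_i$. Since $g$ is positively homogeneous of degree 1 in $h$, we have $\nabla_hg=gh$ there. Thus

$$q_{i+1}=q_i+gPh,\qquad p_{i+1}=p_i+P\nabla_xg .$$

All the other gaps are at least $g$, so

$$
\begin{aligned}
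\gamma_{i+1}-\gamma_i&=\frac2g-\sum_{l\ne i,i+1}\frac{g}{(\lambda_{i+1}-\lambda_l)(\lambda_i-\lambda_l)}\\
&\ge\frac1g\Big(2-\sum_{m=1}^{i-1}\frac1{m(m+1)}-\sum_{m=1}^{k-i-1}\frac1{m(m+1)}\Big)\\
&=\frac1g\Big(\frac1i+\frac1{k-i}\Big)\ge\frac4{kg}.
\end{aligned}
$$

Subtracting two instances of (6),

$$
\begin{aligned}
\partial_\tau g-\tfrac12\Delta_yg&\ge\frac4{kg}|p_i|^2-g|p_i|-C(1+|x|)|\nabla_yg|\\
&\ge-\frac{kg^3}{16}-C(1+|x|)|\nabla_yg| .
\end{aligned}
$$

Since $kg^3/16\le Kg$, Lemma 4 applies to $u=\delta e^{-K\tau}-g$, with $\mathcal S$ the set of pairs $(i,h)$. This proves (5).

*Continuation.* The field $P\nabla\phi_\tau$ is globally Lipschitz, so its flow is a bijection of $\mathbb R^d$. Along this flow, the time derivative of $a_j$ is $\mathcal La_j+\frac12\Delta_ya_j$, which is bounded by (4). Every value of $\mathbf a$ at time $\tau'$ is therefore within $C|\tau'-\tau|$ of a value at time $\tau$.

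Within a fixed closed ball, the vectors $\mathbf a$ that give real roots with gaps at least $\delta e^{-KT}$ form a compact set. It lies inside the open set of vectors that give simple real roots. So there is a fixed $\eta>0$ such that (5) at time $\tau$ implies uniformly separated real roots on $[\tau,\tau+\eta]\cap[0,T]$. Alternating this with the gap estimate covers $[0,T]$. ∎

### B.2 The roots stay close together

Fix $\tau$ and $x$, and choose $h$ with $\partial_h^2\phi_\tau(x)=1$. Put

$$w(z)=\phi_\tau(x+zh)-\phi_\tau(x)-z\,\partial_h\phi_\tau(x),\qquad F=e^{-w},\qquad J_j(z,s)=(s+\partial_z)^jF(z).$$

Subtracting the linear term only shifts the roots, so $J_k(z,\cdot)$ has simple real roots for every real $z$. Since $\partial_sJ_j=jJ_{j-1}$, the same holds for all $j\le k$, and the roots of consecutive polynomials interlace. Let $r=k-1$.

**Lemma 7.** *All roots of $J_r(0,\cdot)$ lie in $[-8\sqrt r,\,8\sqrt r]$.*

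*Proof.* We derive a differential inequality and integrate it along a path, in the manner of the Harnack inequality of Li and Yau [17].

Let $\nu_j(z)$ be the largest root of $J_j(z,\cdot)$, so that $\nu_1=w'$. For $j\le r$, let $\lambda_1<\dots<\lambda_{j+1}=\nu_{j+1}$ be the roots of $J_{j+1}$. We have $\partial_zJ_j=J_{j+1}-sJ_j$, and $\nu_j$ is a critical point of $J_{j+1}$. Hence

$$\nu_j'=-(j+1)\frac{J_{j+1}}{\partial_s^2J_{j+1}}\Big|_{s=\nu_j}=\frac{j+1}{\sum_l(\nu_j-\lambda_l)^{-2}} .$$

The critical point equation is

$$\sum_{l\le j}\frac1{\nu_j-\lambda_l}=\frac1{\nu_{j+1}-\nu_j},$$

and all its terms are positive. The sum of squares above is thus at most $2(\nu_{j+1}-\nu_j)^{-2}$, and

$$\nu_j'\ge\frac{j+1}2(\nu_{j+1}-\nu_j)^2\qquad(1\le j\le r). \tag{7}$$

In particular $\nu_1,\dots,\nu_r$ are non-decreasing.

Take $j<r$ and $\ell>0$, and put $\chi(s)=\nu_{j+1}(z)-\nu_j(z+s)$. If $\chi(\ell)>0$, then $\chi>0$ on $[0,\ell]$. On that interval, (7) and the monotonicity of $\nu_{j+1}$ give $(1/\chi)'\ge(j+1)/2$. So in all cases

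$$\nu_{j+1}(z)\le\nu_j(z+\ell)+\frac2{(j+1)\ell}.$$

Apply this for $j=r-1,\dots,1$, with $\ell=(j+1)^{-1/2}$. The total displacement $\Lambda$ is at most $2\sqrt r$, and

$$\nu_r(0)\le w'(\Lambda)+2\Lambda .$$

Since $M\Lambda\le1/15$, Lemma 5 and (3) give $w'(\Lambda)\le\Lambda/(1-M\Lambda)\le2\Lambda$. Thus $\nu_r(0)\le8\sqrt r$. Replacing $h$ by $-h$ bounds the smallest root. ∎

### B.3 From roots back to derivatives

Up to normalization, the derivatives of $w$ are the finite free cumulants [18] of the Jensen polynomial. We need a bound on them that is uniform in the order.

**Lemma 8.** *For $3\le j\le r$, we have $|w^{(j)}(0)|\le(j-1)!\,(2^{-32}r)^{1-j/2}$.*

*Proof.* Let $\lambda_1,\dots,\lambda_r$ be the roots of $J_r(0,\cdot)$, and let $e_m$ be the elementary symmetric polynomials. Comparing coefficients gives $\binom rmF^{(m)}(0)=e_m(-\lambda_1,\dots,-\lambda_r)$. The Taylor polynomial of $F$ of degree $r$ is therefore

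$$F_r(z)=\sum_{m=0}^r\frac{e_m(-\lambda_1z,\dots,-\lambda_rz)}{\binom rm\,m!}.$$

For complex $|z|\le\sqrt r/32$, Lemma 7 gives $|\lambda_lz|\le r/4$. By the Grace-Walsh-Szegő theorem,

$$F_r(z)=\sum_{m\le r}\zeta^m/m!\qquad\text{for some }|\zeta|\le r/4 .$$

This sum does not vanish, because

$$\Big|e^\zeta-\sum_{m\le r}\frac{\zeta^m}{m!}\Big|\le\frac{(r/4)^r}{3\,r!}\le\frac13\Big(\frac e4\Big)^r<e^{-r/4}\le|e^\zeta| .$$

So $\log F_r$ is holomorphic on $|z|\le\sqrt r/32$, with real part at most $r/4$. It agrees with $-w$ to order $r$ at 0. The Borel-Carathéodory inequality gives

$$|w^{(j)}(0)|\le j!\,\frac r2\Big(\frac{32}{\sqrt r}\Big)^j .$$

Finally, $(j/2)32^j\le2^{16(j-2)}$ for $j\ge3$. ∎

### B.4 End of the proof

Let $\phi$ be $N$-slow with $N\ge3\cdot2^{69}$, and put $k=\lfloor2^{-26}N/900\rfloor$. The tame potentials of Lemma 2 satisfy the assumptions of B.1 to B.3, with $2^{-26}N$ in place of $N$.

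By Lemma 8, their heat flows are $(2^{-32}(k-1),\,k-1)$-slow at all times. By Section A.2 and Lemma 3, $\psi$ is $(2^{-32}(k-1),\,k-2)$-slow. In particular it is $2^{-69}N$-slow. ∎

## C Proof of Theorem 2

We express the derivatives of $\phi_T$ through the derivatives of a stochastic flow, and bound the latter in the local norm by induction. The flow is the Föllmer, or Polchinski, process [19]. First-derivative estimates for this process are used in [20] to construct Lipschitz transport maps.

Let $\phi$ be tame and $(N,k+1)$-slow, with $M$ small depending on $k$. By Section A, it is enough to prove

$$|\partial_h^{j+1}\phi_T(x)|\le C_kM^{j-1}\qquad(2\le j\le k) \tag{8}$$

for all $T,x,h$ with $\partial_h^2\phi_T(x)=1$.

### C.1 The flow and its derivatives

Put $U_s=\phi_{T-s}$ for $0\le s\le T$. With $W$ a standard Brownian motion, solve

$$dX^\varepsilon_s=-P\nabla U_s(X_s^\varepsilon)\,ds+P\,dW_s,\qquad X_0^\varepsilon=x+\varepsilon h .$$

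Let $H$ and $\Theta$ be the second and third derivatives of $U_s$ at $X_s^0$. Write $\|\xi\|^2=\xi^\top H\xi$ and $\|S\|_*^2=S^\top H^{-1}S$. Itô's formula and (4) give the following.

- $\nabla U_s(X_s^\varepsilon)$ is a martingale.
- $dH=HPH\,ds+\Theta(\cdot,\cdot,P\,dW)$.
- For fixed $u,v,w$, the drift of $\Theta(u,v,w)$ is $\Theta(PHu,v,w)+\Theta(u,PHv,w)+\Theta(u,v,PHw)$.

The noise is additive and $U$ is tame. So $X^\varepsilon$ is smooth in $\varepsilon$, and its $\varepsilon$-derivatives are bounded by deterministic constants. All stochastic integrals below are therefore true martingales.

Let $\xi_j=\partial_\varepsilon^jX^\varepsilon|_{\varepsilon=0}$. By the chain rule,

$$\partial_\varepsilon^j\nabla U_s(X_s^\varepsilon)\big|_{\varepsilon=0}=H\xi_j+S_j,\qquad
S_j=\sum_{\pi}\nabla^{|\pi|+1}U_s\big[(\xi_{|B|})_{B\in\pi},\,\cdot\,\big], \tag{9}$$

where $\pi$ runs over the partitions of $\{1,\dots,j\}$ with at least two blocks. The process $H\xi_j+S_j$ is a martingale, and

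$$d\xi_j=-P(H\xi_j+S_j)\,ds .$$

The drift of $H\xi_j$ is thus $-HPS_j$, so the drift of $S_j$ is $HPS_j$.

We have $S_1=0$ and $\xi_1(0)=h$. For $j\ge2$,

$$\xi_j(0)=0,\qquad S_j(0)\cdot h=\partial_h^{j+1}\phi_T(x).$$

### C.2 Two estimates

**Lemma 9.** *Let $S$ be a bounded Itô process with drift $HPS$. Put $Z=\|S\|_*^2$ and $A_s=\int_0^s|PS|^2$. Then $Z-A$ is a submartingale, and $\|A_T\|_{L^q}\le q\|Z_T\|_{L^q}$ for $q\ge1$.*

*Proof.* The map $(S,H)\mapsto S^\top H^{-1}S$ is jointly convex, so the second-order term in Itô's formula is non-negative. The first-order drift is $2|PS|^2-|PS|^2$. This proves the first claim, and gives

$$\mathbb E[A_T-A_s\mid\mathcal F_s]\le\mathbb E[Z_T\mid\mathcal F_s].$$

The case $q=1$ follows. For $q>1$ we use the classical Garsia-Neveu argument:

$$\mathbb EA_T^q=q(q-1)\,\mathbb E\int_0^T(A_T-A_s)A_s^{q-2}\,dA_s\le q\,\mathbb E\big[Z_TA_T^{q-1}\big].$$

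Hölder's inequality concludes. ∎

**Lemma 10.** *Let $p\ge2$ and $8M^2\le2^{-p-2}$. Let $d\xi=-P(H\xi+S)\,ds$, with $\xi(0)$ deterministic and $S$ bounded, continuous and adapted. Put $A_s=\int_0^s|PS|^2$ and $\xi^*=\sup_s\|\xi(s)\|$. Then*

$$\|\xi^*\|_{L^p}\le C_p\big(\|\xi(0)\|+\|A_T^{1/2}\|_{L^p}\big).$$

*Proof.* We prove a good-$\lambda$ inequality, following the method of [21]. Itô's formula gives

$$d\|\xi\|^2=\big(|PS|^2-|P(H\xi+S)|^2\big)ds+\Theta(\xi,\xi,P\,dW). \tag{10}$$

Take $\lambda>\|\xi(0)\|$, and let $\sigma$ be the first time at which $\|\xi\|=\lambda$. Work conditionally on $\mathcal F_\sigma$, on the event $\sigma\le T$. After time $\sigma$, write $\xi=\xi'+\xi''$, where $\xi'$ solves the equation with $S=0$, and $\xi''(\sigma)=0$.

*The term $\xi'$.* Put $b=\Theta(\xi',\xi',\cdot)$ and $m_s=\int_\sigma^sb\cdot P\,dW$. By (10),

$$0\le\|\xi'\|^2\le\lambda^2+m .$$

The drift of $b$ is $HPb$, because the other two terms in the drift of $\Theta$ cancel against $d\xi'=-PH\xi'\,ds$. Lemma 5 gives $\|b\|_*\le2M\|\xi'\|^2$. The submartingale property in Lemma 9 then yields

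$$\mathbb Em_T^2=\mathbb E\int_\sigma^T|Pb|^2\le4M^2\,\mathbb E\|\xi'(T)\|^4\le4M^2\big(\lambda^4+\mathbb Em_T^2\big).$$

So $\mathbb Em_T^2\le8M^2\lambda^4$. By Doob's inequality, $\sup\|\xi'\|>3\lambda/2$ has probability at most $8M^2$.

*The term $\xi''$.* Let $4\delta^2=2^{-p-2}$, and stop when $A_s-A_\sigma$ first exceeds $\delta^2\lambda^2$. By (10), the stopped process $\|\xi''\|^2$ is dominated by a non-negative martingale started at $\delta^2\lambda^2$. So the event that $\sup\|\xi''\|>\lambda/2$ and $A_T\le\delta^2\lambda^2$ has probability at most $4\delta^2$.

Combining the two bounds and removing the conditioning,

$$\mathbb P\big(\xi^*>2\lambda,\ A_T^{1/2}\le\delta\lambda\big)\le2^{-p-1}\,\mathbb P(\xi^*\ge\lambda).$$

Integrating against $p\lambda^{p-1}d\lambda$ gives

$$2^{-p}\,\mathbb E(\xi^*)^p\le\|\xi(0)\|^p+2^{-p-1}\,\mathbb E(\xi^*)^p+\delta^{-p}\,\mathbb EA_T^{p/2}.$$

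Since $\xi^*$ is bounded, the middle term on the right can be absorbed. ∎

### C.3 The induction

Assume $8M^2\le2^{-2k-2}$, and put $R_j=\|\xi_j(T)\|$. We claim that

$$\|R_j\|_{L^{2k/j}}\le C_kM^{j-1}\qquad(1\le j\le k).$$

For $j=1$ this is Lemma 10 with $S=0$.

Let $j\ge2$, and assume the claim for smaller indices. At time $T$ we have $U_T=\phi$, so (1) and (9) give

$$\|S_j(T)\|_*\le C_k\sum_\pi M^{|\pi|-1}\prod_{B\in\pi}R_{|B|}.$$

The block sizes are less than $j$ and sum to $j$. Hölder's inequality therefore gives

$$\big\|\,\|S_j(T)\|_*\big\|_{L^{2k/j}}\le C_k\sum_\pi M^{|\pi|-1}M^{j-|\pi|}\le C_kM^{j-1}.$$

Lemma 9 with $q=k/j$ and Lemma 10 with $p=2k/j$ prove the claim for $j$.

Finally, $\|S_j\|_*^2$ is a submartingale and $2k/j\ge2$. Hence $\|S_j(0)\|_*\le C_kM^{j-1}$, which implies (8). ∎

## D Proofs of Theorem 3 and Corollary 4

By Theorem 1, the potential $w$ of $Y$ is $N'$-slow with $N'=2^{-69}N$. We may take $N'$ as large as needed by increasing $N_0$. Both statements are invariant under affine changes of $Y$, so assume $w(0)=w'(0)=0$ and $w''(0)=1$.

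By (3) and the continuity of $e^{-w}$, the domain of $w$ contains $(-\sqrt{N'},\sqrt{N'})$. Put $\rho=\sqrt{N'}/100$ and $I=[-\rho,\rho]$. For $2\le m\le\lfloor N'\rfloor-1$, let $Q_m$ be the Taylor polynomial of $w$ of degree $m$ at 0.

On $I$, (3) gives $|w''-1|\le0.05$. Taylor's formula and (1) then give

$$|w(x)-Q_m(x)|\le\frac{N'}{m+1}\Big(\frac{2|x|}{\sqrt{N'}}\Big)^{m+1}\qquad(x\in I). \tag{11}$$

For complex $|z|\le2\rho$, (1) at 0 gives

$$|Q_m''(z)-1|\le\sum_{j\ge3}(j-1)\,50^{2-j}\le0.05. \tag{12}$$

By convexity,

$$w(x)\ge0.475\,\rho|x|\qquad(x\notin I). \tag{13}$$

### D.1 The Laplace transform

Let $Z(\theta)=\int e^{\theta x-w(x)}dx$ for complex $|\theta|\le\rho/10$. Take $Q=Q_m$ with $m=\lfloor N'\rfloor-1$.

By (13), the integral converges absolutely, and the part outside $I$ is $O(e^{-\rho^2/5})$. By (11), $|w-Q|\le e^{-N'}$ on $I$. Hence

$$Z(\theta)=\int_Ie^{\theta z-Q(z)}dz+O(e^{-\rho^2/5}).$$

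By (12) and contraction, the equation $Q'(\zeta)=\theta$ has a solution with $|\zeta|\le\rho/9$. Move the contour from $I$ to $\zeta+I$. On the connecting segments $z=\pm\rho+s\zeta$, with $0\le s\le1$, we have

$$\operatorname{Re}(z^2/2)\ge0.38\rho^2,\qquad|Q(z)-z^2/2|\le0.04\rho^2,\qquad|\theta z|\le0.12\rho^2 .$$

These segments contribute $O(\rho e^{-0.22\rho^2})$. Expanding at $\zeta$, we obtain

$$Z(\theta)=e^{\theta\zeta-Q(\zeta)}\int_Ie^{-(1+\eta(s))s^2/2}\,ds+O(e^{-\rho^2/5}),\qquad|\eta(s)|\le0.05 .$$

We have $|e^{-(1+\eta)s^2/2}-e^{-s^2/2}|\le e^{-0.95s^2/2}-e^{-s^2/2}$. So for large $\rho$, the integral has modulus between 2 and 3. Also $|\theta\zeta-Q(\zeta)|\le\rho^2/50$, so the first term dominates the error.

For large $\rho$ we conclude that

$$Z(\theta)\ne0,\qquad Z(0)\ge1,\qquad|Z(\theta)/Z(0)|\le e^{\rho^2}.$$

The Borel-Carathéodory inequality, applied to $\log(Z(\theta)/Z(0))$, gives

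$$|\kappa_j|\le2\rho^2\,j!\,(10/\rho)^j\qquad(j\ge1).$$

The density of $Y$ is at most $1/Z(0)\le1$, so $v\ge1/12$. Since $\rho^2$ is a universal multiple of $N$, both claims of Theorem 3 follow for a small enough universal $c$. ∎

### D.2 Polynomial approximation

On $I$, both $w$ and $Q_m$ are at least $x^2/4$. By (11),

$$\int_I|e^{-w}-e^{-Q_m}|\le2^{m+1}(N')^{(1-m)/2}\int_{\mathbb R}|x|^{m+1}e^{-x^2/4}dx\le(Cm/N)^{(m-1)/2}.$$

By (13), the integral of $e^{-w}$ outside $I$ is at most $e^{-cN}$. This obeys the same bound, because $e^{-s}\le(a/s)^a$ for all $a,s>0$; take $a=(m-1)/2$ and $s=cN$.

Since $Z(0)\ge1$, normalizing the two densities at most doubles this bound on their $L^1$ distance. This proves Corollary 4. ∎
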